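# A SHARP THRESHOLD BETWEEN STRONG CONVERGENCE AND UNIVERSAL DYNAMICS FOR A SPLIT EQUALITY ALGORITHM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a self-adaptive Halpern-type algorithm for consistent split equality problems when the weight of the Bregman projection is asymptotically $\lambda$ times the weight of the anchor, $0<\lambda<\infty$. The unknowns lie in finite $\ell_p$-sums of a $p$-uniformly convex and uniformly smooth space $X$, and the constraints are products of convex subsets of $X$. We identify a threshold $\lambda^*(X)$, determined by the best constant in a Cauchy–Schwarz inequality for the duality mapping. If $\lambda<\lambda^*(X)$, the iterates converge strongly to a limit independent of the starting point. If $\lambda>\lambda^*(X)$, then, for suitable polyhedral problems and starting points, a linear image of the iterates follows a slowed-down Euler scheme of any prescribed continuous vector field on a ball, with any prescribed accuracy. In particular, weak convergence can fail. For $\dim X\ge2$, the threshold is infinite exactly for Hilbert spaces with $p=2$, and it is zero for $L_r$ with $r\neq2$.

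**Keywords.** Bregman projection; Halpern iteration; Sharp threshold; Split equality problem; Universal approximation.

## 1. Introduction

Let $C\subseteq E_1$ and $Q\subseteq E_2$ be nonempty closed convex subsets of real Banach spaces, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. The split equality problem (SEP) reads
$$\text{find } x\in C,\ y\in Q \text{ with } Ax=By.$$
Moudafi [11] introduced it in Hilbert spaces as an extension of the split feasibility problem of Censor and Elfving [3]. Bregman projections were applied to the latter problem in Banach spaces by Schöpfer, Schuster and Louis [13].

Put $S=C\times Q$ and $G=[A,-B]$. In 2022, Wang, Xu and Shi [15] studied the iteration
$$\begin{cases} w_n=J^{-1}[Jz_n-t_nG^*JGz_n],\\ z_{n+1}=J^{-1}[\alpha_nJu+(1-\alpha_n)(\beta_nJw_n+(1-\beta_n)J\Pi_Sw_n)],\end{cases}\tag{1.1}$$
where $J$ is the duality mapping of exponent $p$, $\Pi_S$ is the Bregman projection, and $u$ is an anchor. Their convergence theorem keeps $\beta_n$ away from $1$ while $\alpha_n\to0$, so the projection eventually dominates the anchor. The iteration displayed in their numerical section, however, has
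$$\alpha_n=\frac1{n+1},\qquad 1-\beta_n=\frac1{2n}.\tag{1.2}$$
Here the two weights have the same order.

In Hilbert spaces, this regime is familiar from hierarchical fixed point problems, studied by Moudafi and Maingé [12]. For nonexpansive $U_1,U_2$ and a contraction $f$, Cianciaruso et al. [4] considered
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)U_1(\beta_nx_n+(1-\beta_n)U_2x_n).$$
Under further control conditions, they obtained strong convergence when $(1-\beta_n)/\alpha_n$ has a finite limit. Critical parameter ratios for viscosity and split iterations are also examined in the recent preprint [18]. In these results the ratio moves the limit, but convergence survives. This suggests the following question.

**Question 1.1.** *Suppose that $(1-\beta_n)/\alpha_n\to\lambda\in(0,\infty)$. For which spaces and which $\lambda$ must (1.1) converge, and how can it behave otherwise?*

We answer it for consistent problems in $\ell_p$-sums of copies of a $p$-uniformly convex and uniformly smooth space $X$, with product constraints. Define
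$$\mu(X)=\sup_{x\ne x',\ y\ne y'}\frac{\langle Jx-Jx',y-y'\rangle\,\langle Jy-Jy',x-x'\rangle}{\langle Jx-Jx',x-x'\rangle\,\langle Jy-Jy',y-y'\rangle}\in[1,\infty],\qquad \lambda^*(X)=\frac1{\mu(X)-1}\in[0,\infty].\tag{1.3}$$
Below $\lambda^*(X)$, all orbits converge strongly to one point (Theorem 3.1). Above it, suitable orbits approximate any ordinary differential equation on a ball (Theorem 3.2), with the number of copies of $X$ depending on the equation and the accuracy. Convergence to a common limit fails above $\lambda^*(X)$ already for $E_1=E_2=X$ (Theorem 3.3). No further smoothness of the norm is assumed. The single value $\lambda=\lambda^*(X)$ is not treated.

Bolte and Pauwels [2] obtained nonconvergence of mirror descent with a specially constructed Legendre function, whereas here the space is given in advance. Universality theorems are known for recurrent neural networks (Funahashi and Nakamura [6]) and for replicator dynamics (Andrade, Frongillo and Piliouras [1]). From [6] we take the use of a neural network approximation of the vector field. Cancelling a decay term by tuned positive feedback is a known device in neural integrators [14]. We show that Bregman projections supply both ingredients as soon as $\lambda>\lambda^*(X)$.

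Section 2 contains the geometric lemmas, Section 3 the algorithm and the main theorems, and Section 4 explicit thresholds.

## 2. Preliminaries

Throughout, $p\ge2$, $\frac1p+\frac1q=1$ and $0<\lambda<\infty$. The spaces $X\neq\{0\}$ and $E_3$ are real, $p$-uniformly convex and uniformly smooth. The space $X^k$ carries the norm $(\sum\|x_i\|^p)^{1/p}$ and has the same two properties. The Euclidean norm of $\mathbb R^d$ is $|\cdot|$.

In each space, $J$ denotes the derivative of $\|\cdot\|^p/p$. It is an odd bijection onto the dual, positively homogeneous of degree $p-1$. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. The Bregman distance
$$\Delta(x,y)=\tfrac1p\|x\|^p-\langle Jy,x\rangle+\tfrac1q\|Jy\|^q$$
is convex in $Jy$ and satisfies, for some $\tau>0$,
$$\tau\|x-y\|^p\le\Delta(x,y)\le\langle Jx-Jy,x-y\rangle,\tag{2.1}$$
$$\Delta(x,y)\le\Delta(x,z)+\langle Jy-Jz,y-x\rangle.\tag{2.2}$$
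For a nonempty closed convex set $C$, the Bregman projection $\Pi_Cx$ minimizes $\Delta(\cdot,x)$ over $C$. It is the unique $y\in C$ with
$$\langle Jx-Jy,z-y\rangle\le0,\quad\forall z\in C,\tag{2.3}$$
and $\Delta(z,\Pi_Cx)\le\Delta(z,x)$ for $z\in C$. These facts are standard; see [5, 13, 16].

Adding two instances of (2.3) gives, for $y=\Pi_Cx$ and $y'=\Pi_Cx'$,
$$\langle Jy-Jy',y-y'\rangle\le\langle Jx-Jx',y-y'\rangle.\tag{2.4}$$
Hence $\Pi_C$ is bounded and uniformly continuous on bounded sets. In $X^k$, the mapping $J$ and the projections onto product sets act coordinatewise. We write
$$T_C=(1+\lambda)J-\lambda J\Pi_C.$$

We use three known results.

**Lemma 2.1.** [16] *There is $C_q>0$ such that $\|\xi-\eta\|^q\le\|\xi\|^q-q\langle\eta,J^{-1}\xi\rangle+C_q\|\eta\|^q$ for all $\xi,\eta\in X^*$.*

By summation, the same constant works in $(X^k)^*$.

**Lemma 2.2.** [17] *Let $Y$ be reflexive, and let $T:Y\to Y^*$ be continuous with $\langle Ty,y\rangle/\|y\|\to\infty$ as $\|y\|\to\infty$. If $T$ is monotone or $\dim Y<\infty$, then $T$ is onto.*

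**Lemma 2.3.** [9] *For compact $D\subset\mathbb R^d$, the functions $v\mapsto(\ell\cdot v+r)_+$, with $\ell\in\mathbb R^d$ and $r\in\mathbb R$, span a dense subspace of $C(D)$.*

In finite dimensions, the monotone mapping $J$ is differentiable almost everywhere [10]. Since it is the gradient of a convex function, its derivative is symmetric and positive semidefinite. Note also that $\mu(X)=1$ if $\dim X=1$.

**Lemma 2.4.** *Let $2\le\dim X<\infty$, and let $J$ have derivative $H$ at a point $x\ne0$. The following are equivalent:*

(a) $\mu(X)=1$;

(b) *$He$ and $Je$ are linearly dependent for every $e\in X$;*

(c) *$X$ is Euclidean and $p=2$.*

*Proof.* Assume (a) and let $e\neq0$. Apply (1.3) to the pairs $(x+\theta h,x)$ and $(e,0)$, and let $\theta\to0$. We get
$$\langle He,h\rangle\langle Je,h\rangle\le\langle Hh,h\rangle\|e\|^p,$$
with equality at $h=e$. Differentiating in $h$ there gives $\|e\|^pHe=\langle He,e\rangle Je$, which proves (b).

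Assume (b). Homogeneity gives $Hx=(p-1)Jx\ne0$. Thus $Je\in\operatorname{ran}H$ on the dense set $X\setminus\ker H$, and hence everywhere. So $H$ is invertible, and therefore positive definite. Since $Je$ is a multiple of $He$, the norm is constant on the connected ellipsoid $\langle He,e\rangle=1$. Thus $X$ is Euclidean and $\langle He,e\rangle/\|e\|^2$ is constant. This quotient equals $(p-1)\|x\|^{p-2}$ for $e=x$ and $\|x\|^{p-2}$ for $e\perp x$, so $p=2$.

Finally, (c) implies (a) by the Cauchy–Schwarz inequality. □

**Lemma 2.5.** (i) *If $\lambda<\lambda^*(X)$, then $\rho=1-\lambda(\mu(X)-1)>0$, and for every nonempty closed convex $C\subseteq X$,*
$$\langle T_Cx-T_Cx',x-x'\rangle\ge\rho\langle Jx-Jx',x-x'\rangle.$$

(ii) *If $\lambda>\lambda^*(X)$, there are an affine line $C\subset X$ and $x,h\in X$ with $\langle T_C(x+h)-T_Cx,h\rangle<0$.*

*Proof.* (i) Let $y=\Pi_Cx$ and $y'=\Pi_Cx'$. It suffices to show that
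$$\langle Jy-Jy',x-x'\rangle\le\mu(X)\langle Jx-Jx',x-x'\rangle.$$
If the left side is positive, multiply it by $\langle Jx-Jx',y-y'\rangle/\langle Jy-Jy',y-y'\rangle$, which is at least $1$ by (2.4), and use (1.3).

(ii) Choose four points for which the quotient in (1.3) exceeds $1+1/\lambda$. After exchanging $y$ and $y'$ if necessary, both factors of its numerator are positive. Put $h=x-x'$ and $e=y-y'$. By (2.1), the line through $x,x'$ and the line $C_0$ through $y,y'$ have continuous parametrizations $x(s)$ and $y(t)$, $s,t\in\mathbb R$, with
$$\langle Jx(s),h\rangle=s,\qquad\langle Jy(t),e\rangle=t.$$
Set $F_1(s)=\langle Jx(s),e\rangle$ and $F_2(t)=\langle Jy(t),h\rangle$. By our choice, there are compact intervals $I_1,I_2$ and numbers $\sigma_1,\sigma_2>0$ such that $\sigma_1\sigma_2>1+1/\lambda$ and the chord of $F_i$ over $I_i$ has slope greater than $\sigma_i$.

We may assume that $F_1$ has no zero in $I_1$. Indeed, the parts of $I_1$ before the first zero and after the last zero carry the whole increment of $F_1$. One of them therefore has chord slope greater than $\sigma_1$, and it can be shortened slightly. Splitting $I_2$ at $0$, we may likewise assume that $0\notin I_2$. Replacing $C_0$ by $-C_0$ replaces $F_2(t)$ by $-F_2(-t)$ and $I_2$ by $-I_2$. So we may also assume that the numbers in $F_1(I_1)$ and in $I_2$ have the same sign.

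Let $s_0$ minimize $F_1(s)-\sigma_1s$ on $I_1$, and let $t_0$ minimize $F_2(t)-\sigma_2t$ on $I_2$. Neither is a right endpoint. Put $\theta=F_1(s_0)/t_0>0$ and $C=\theta^{1/(p-1)}C_0$. By (2.3), $\Pi_Cx(s)=\theta^{1/(p-1)}y(F_1(s)/\theta)$, so
$$\langle T_Cx(s),h\rangle=(1+\lambda)s-\lambda\theta F_2(F_1(s)/\theta).$$
For $s$ slightly larger than $s_0$, the point $F_1(s)/\theta$ belongs to $I_2$ and is at least $t_0+\sigma_1(s-s_0)/\theta$. Hence
$$\langle T_Cx(s)-T_Cx(s_0),h\rangle\le(1+\lambda-\lambda\sigma_1\sigma_2)(s-s_0)<0.$$
Since $x(s)-x(s_0)$ is a positive multiple of $h$, the assertion follows. □

A pair of mappings $\Phi,\Psi:\mathbb R^d\to\mathbb R^d$ will be called *admissible* if
$$\Phi(v)=L^*J(a+Lv)+\Phi_0,\qquad\Psi(v)=L^*T_C(a+Lv)+\Psi_0.\tag{2.5}$$
Here $k\ge1$, $a\in X^k$, $L:\mathbb R^d\to X^k$ is linear, $\Phi_0,\Psi_0\in\mathbb R^d$, and $C\subseteq X^k$ is a product of lines, closed half-lines and copies of $X$. Lemma 3.5 will show that (1.1) can imitate the equation $\frac{d}{ds}\Phi(v)=-\Psi(v)$. The next lemma shows that these equations approximate all others.

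**Lemma 2.6.** *Let $\dim X<\infty$ and $\lambda>\lambda^*(X)$. Let $D\subset\mathbb R^d$ be compact, $V:D\to\mathbb R^d$ continuous, and $\eta>0$. Then there are $c\in(0,1]$ and an admissible pair such that*
$$|\Phi(v)-v|\le\eta,\qquad|\Psi(v)+cV(v)|\le c\eta,\qquad\forall v\in D.$$

*Proof.* Concatenating the data adds admissible pairs. Replacing $(a,L,C)$ by $(sa,sL,sC)$, $s>0$, multiplies a pair by $s^p$, up to constants. Hence the uniform closure $\mathcal K$ of the admissible pairs on $D$ is a closed convex cone, invariant under the addition of constants. We identify matrices with linear mappings.

First, we construct linear pairs. Take $C,x,h$ from Lemma 2.5(ii), and put
$$\varphi(s)=\langle J(x+sh),h\rangle,\qquad\psi(s)=\langle T_C(x+sh),h\rangle.\tag{2.6}$$
Then $\varphi(1)>\varphi(0)$ and $\psi(1)<\psi(0)$. For $\ell\in\mathbb R^d$ and $\theta>0$, use the data $a=x+sh$ and $Lv=\theta(\ell\cdot v)h$. Subtract the values at $v=0$, multiply by $\theta^{-2}$, and integrate over $s\in[0,1]$. The integral is a uniform limit of Riemann sums, so $\mathcal K$ contains
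$$\left(\ell\int_0^1\frac{\varphi(s+\theta\ell\cdot v)-\varphi(s)}{\theta}\,ds,\ \ \ell\int_0^1\frac{\psi(s+\theta\ell\cdot v)-\psi(s)}{\theta}\,ds\right).$$
Now $\int_0^1[\psi(s+r)-\psi(s)]\,ds=\int_1^{1+r}\psi-\int_0^r\psi$, and likewise for $\varphi$. As $\theta\to0$, the pair therefore converges uniformly to
$$\big((\varphi(1)-\varphi(0))\ell\ell^T,\ (\psi(1)-\psi(0))\ell\ell^T\big).$$
Thus there is $\gamma>0$ such that $(\gamma M,-M)\in\mathcal K$ for all symmetric positive semidefinite $M$. The same calculation with $X$ in place of $C$ gives $(M,M)\in\mathcal K$. Consequently,
$$(\gamma M,-M)\in\mathcal K,\qquad(M,0)\in\mathcal K,\qquad\forall M\succeq0.\tag{2.7}$$

Second, we construct nonlinear pairs. Now let $x\ne0$ be a point at which $J$ has a derivative $H$. Since $\mu(X)>1$, Lemma 2.4 gives a unit vector $e$ such that $He$ and $Je$ are independent. Let $C=\{se:|s|^{p-2}s\ge\langle Jx,e\rangle\}$. Minimizing $|s|^p/p-s\langle Jz,e\rangle$ over this half-line yields
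$$J\Pi_Cz=\big(\langle Jx,e\rangle+\langle Jz-Jx,e\rangle_+\big)Je.$$
Given $\ell,b\in\mathbb R^d$ and $r\in\mathbb R$, independence allows us to choose $L:\mathbb R^d\to X$ and $h\in X$ with
$$L^*He=\ell,\qquad\lambda L^*Je=b,\qquad\langle He,h\rangle=r.$$
Use the data $(x+\theta h,\theta L,C)$, subtract $(\theta L^*Jx,\theta L^*T_Cx)$, and multiply by $\theta^{-2}$. As $\theta\downarrow0$, the uniform limit is, up to constants,
$$\big(L^*HL,\ (1+\lambda)L^*HL-(\ell\cdot v+r)_+\,b\big)\in\mathcal K.\tag{2.8}$$

Finally, Lemma 2.3 gives a finite sum $V_1(v)=\sum_i(\ell_i\cdot v+r_i)_+b_i$ with $|V-V_1|\le\eta/2$ on $D$. Summing (2.8), we obtain $(M,(1+\lambda)M-V_1)\in\mathcal K$ for some $M\succeq0$. The first part of (2.7) cancels the term $(1+\lambda)M$, so $(M',-V_1)\in\mathcal K$ for some $M'\succeq0$. Choose $c\in(0,1]$ with $c^{-1}I\succeq M'$. Adding $(c^{-1}I-M',0)$ and multiplying by $c$ gives $(I,-cV_1)\in\mathcal K$. Any admissible pair within $c\eta/2$ of this pair has the required properties. □

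## 3. Main Results

By a *SEP over $X$* we mean a SEP in which $E_1=X^k$, $E_2=X^l$, the sets $C$ and $Q$ are products of closed convex subsets of $X$, and a solution exists. For $k=l=1$, the product condition is no restriction. We write
$$E=X^{k+l},\qquad N=\ker G,\qquad\Omega=S\cap N\neq\varnothing,\qquad g(z)=G^*JGz.$$
The functional $g(z)$ vanishes on $N$, and $\langle g(z),z\rangle=\|Gz\|^p$.

Fix sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ such that
$$\text{(i) }\alpha_n\to0,\qquad\text{(ii) }\sum_n\alpha_n=\infty,\qquad\text{(iii) }\frac{1-\beta_n}{\alpha_n}\to\lambda.$$
The following is the method of [15] without its stopping test, which only checks whether $Gz_n=0$.

**Algorithm 1**

*Step 1:* Take $\varepsilon>0$ and $u,z_1\in E$. Put $n=1$.

*Step 2:* If $Gz_n=0$, put $t_n=0$. Otherwise take $t_n>0$ with
$$\varepsilon<t_n^{q-1}<\frac{q\|Gz_n\|^p}{C_q\|g(z_n)\|^q}-\varepsilon.$$

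*Step 3:* Obtain $w_n$ and $z_{n+1}$ from (1.1).

*Step 4:* Increase $n$ by one and return to Step 2.

Since $\|g(z)\|^q\le\|G\|^q\|Gz\|^p$, Step 2 is satisfied, for small $\varepsilon$, by the self-adaptive rule
$$t_n^{q-1}=\nu\,\frac{\|Gz_n\|^p}{\|g(z_n)\|^q},\tag{3.1}$$
where $\nu\in(0,\min\{1,q/C_q\})$ is arbitrary and fixed.

We record three relations that hold for every choice in Step 2. The first two are as in [15]. For $x\in N$, Lemma 2.1 gives
$$\Delta(x,w_n)\le\Delta(x,z_n)-t_n\Big(\|Gz_n\|^p-\frac{C_q}{q}t_n^{q-1}\|g(z_n)\|^q\Big)\le\Delta(x,z_n)-c_0\|g(z_n)\|^q,\tag{3.2}$$
where $c_0=\varepsilon^pC_q/q$. For $x\in\Omega$, convexity then gives
$$\Delta(x,z_{n+1})\le\max\{\Delta(x,u),\Delta(x,z_n)\}.\tag{3.3}$$
Hence $\{z_n\}$ and $\{w_n\}$ are bounded. Finally, with $\lambda_n=(1-\alpha_n)(1-\beta_n)/\alpha_n\to\lambda$,
$$Jz_{n+1}=Jw_n+\alpha_n\big[Ju-T_Sw_n+(\lambda_n-\lambda)(J\Pi_Sw_n-Jw_n)\big].\tag{3.4}$$

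**Theorem 3.1.** *Let $\lambda<\lambda^*(X)$. For every SEP over $X$ and every anchor $u$, there is a unique $\hat z\in N$ such that $Ju-T_S\hat z$ vanishes on $N$. Every sequence generated by Algorithm 1 converges strongly to $\hat z$. Moreover, $\hat z\in\Omega$ if and only if $\Pi_Nu\in S$.*

*Proof.* By summation over the factors, Lemma 2.5(i) holds for $T_S$. Together with (2.1), this shows that $z\mapsto(T_Sz)|_N$ is strictly monotone and coercive on $N$. By Lemma 2.2, it is a bijection onto $N^*$. So $\hat z$ exists and is unique. Since $T_S=J$ on $S$, the last assertion follows from (2.3) and uniqueness.

Put $\chi=Ju-T_S\hat z$ and fix $\eta>0$. First, we show that for some $M\geq0$,
$$\langle\chi,z_n\rangle\le\eta+M\|g(z_n)\|^q,\quad\forall n.\tag{3.5}$$
Otherwise there are indices $n_j$ with $\langle\chi,z_{n_j}\rangle>\eta+j\|g(z_{n_j})\|^q$. Boundedness gives $g(z_{n_j})\to0$, and hence $Gz_{n_j}\to0$. A weak cluster point $z$ of $\{z_{n_j}\}$ then lies in $N$ and satisfies $\langle\chi,z\rangle\ge\eta$, which is impossible.

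Second, put $b_n=\Delta(\hat z,w_n)$. By (3.4), $z_{n+1}-w_n\to0$. Using (2.2), (3.4), Lemma 2.5(i) and (2.1), we find
$$\begin{aligned}\Delta(\hat z,z_{n+1})&\le b_n+\langle Jz_{n+1}-Jw_n,z_{n+1}-\hat z\rangle\\
&=b_n+\alpha_n\big[\langle\chi,z_{n+1}\rangle-\langle T_Sw_n-T_S\hat z,w_n-\hat z\rangle+o(1)\big]\\
&\le(1-\rho\alpha_n)b_n+\alpha_n\big[\langle\chi,z_{n+1}\rangle+o(1)\big].\end{aligned}$$
For large $n$ we have $M\alpha_n\le c_0$. Then (3.2) and (3.5), at the index $n+1$, give
$$b_{n+1}\le(1-\rho\alpha_n)b_n+2\eta\alpha_n$$
for all large $n$. By (ii), $\limsup b_n\le2\eta/\rho$. Since $\eta$ is arbitrary, $w_n\to\hat z$, and so $z_n\to\hat z$. □

We now turn to the other side of the threshold. A set is *polyhedral* if it is a finite intersection of closed half-spaces.

**Theorem 3.2.** *Let $\lambda>\lambda^*(X)$, and use the steps (3.1). Let $V:\mathbb R^d\to\mathbb R^d$ be continuous, and let $R,\delta>0$. Then there exist a SEP over $X$ with $C$ polyhedral, $Q=X$ and $E_3$ Euclidean, an anchor $u$, a bounded linear mapping $P:E\to\mathbb R^d$ and $c\in(0,1]$ with the following property.*

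*For all sufficiently large $m$ and every $v$ with $|v|\le R$, there are a starting point $z_1$ and a sequence $\{\xi_n\}_{n\ge m}\subset\mathbb R^d$ such that $|\xi_m-v|\le\delta$ and*
$$|Pz_n-\xi_n|\le\delta,\qquad\left|\frac{\xi_{n+1}-\xi_n}{c\,\alpha_n}-V(\xi_n)\right|\le\delta\tag{3.6}$$
*whenever $n\ge m$ and $|\xi_j|\le R$ for $m\le j<n$. If $\dim X<\infty$, this holds for a nonempty open set of starting points.*

**Theorem 3.3.** *Let $\lambda>\lambda^*(X)$, and use the steps (3.1). Then there are a consistent SEP with $E_1=E_2=X$, $C$ a closed affine subspace and $Q=X$, an anchor, and two starting points whose orbits have no common weak cluster point.*

The proofs rest on two lemmas in finite dimensions.

**Lemma 3.4.** *Let $\dim X<\infty$. Fix a SEP over $X$, an anchor and a nonempty compact set $N_0\subset N$, and use the steps (3.1).*

(a) *For every $m$, the mapping $z_1\mapsto z_m$ is continuous and onto $E$.*

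(b) *There are numbers $\eta_m\to0$ such that every orbit with $\operatorname{dist}(z_m,N_0)\le1/m$ satisfies, for all $n\ge m$,*
$$\operatorname{dist}(z_n,N)\le\eta_m,\qquad\|z_{n+1}-z_n\|\le\eta_m,$$
$$Jz_{n+1}=Jz_n-t_ng(z_n)+\alpha_n(Ju-T_Sz_n+r_n),\qquad\|r_n\|\le\eta_m.\tag{3.7}$$

*Proof.* (a) Write (3.1) as $t_n=t(z_n)$. Since $\|Gz\|^p\le\|g(z)\|\operatorname{dist}(z,N)$, we have, for $z\notin N$,
$$\|t(z)g(z)\|=\big(\nu\|Gz\|^p/\|g(z)\|\big)^{p-1}\le\big(\nu\operatorname{dist}(z,N)\big)^{p-1}.$$
Thus $z\mapsto Jz-t(z)g(z)$ is continuous on $E$. It is coercive because $\nu<1$, so it is onto by Lemma 2.2.

Next, given $z$, put $y=\Pi_Sz$ and $Jw=Jy+\beta_n^{-1}(Jz-Jy)$. By (2.3), $\Pi_Sw=y$, and hence $\beta_nJw+(1-\beta_n)J\Pi_Sw=Jz$. So the relaxed projection is continuous and onto. Averaging with $Ju$ is an affine bijection of $E^*$. This proves (a).

(b) By (3.2) and (3.3), the points $z_n,w_n$, $n\ge m$, of all these orbits lie in one compact ball independent of $m$. By (3.4), $z_{n+1}-w_n\to0$ uniformly. Consider the continuous function
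$$F(z)=\min_{x\in N}\Delta(x,z)=\Delta(\Pi_Nz,z).$$
From (3.2) we get $F(z_{n+1})\le F(z_n)-c_0\|g(z_n)\|^q+\epsilon_n$, where $\epsilon_n\to0$ does not depend on the orbit.

Given $\eta>0$, there is $\eta'\in(0,\eta]$ such that $c_0\|g\|^q\ge\eta'$ on the part of the ball where $F\ge\eta$. For large $m$, we have $F(z_m)\le2\eta$ and $\epsilon_n\le\eta'$ for $n\ge m$. Distinguishing the cases $F(z_n)\ge\eta$ and $F(z_n)<\eta$, we obtain $F(z_n)\le2\eta$ for all $n\ge m$ by induction. By (2.1) and (3.2), both $z_n$ and $w_n$ are then within $(2\eta/\tau)^{1/p}$ of $\Pi_Nz_n$. The assertions follow from (3.4) and the uniform continuity of $T_S$ on the ball. □

**Lemma 3.5.** *Let $2\le\dim X<\infty$, and use the steps (3.1). Let $(\Phi,\Psi)$ be given by (2.5) with $L$ injective, let $D\subset\mathbb R^d$ be a closed ball, and let $\delta>0$. Then there are a SEP over $X$ with the sets $C$ and $Q=X$ and with $E_3$ Euclidean, an anchor, and a linear mapping $P:E\to\mathbb R^d$ with the following property.*

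*For all large $m$ and all $v\in D$, there is a nonempty open set of starting points for which $v_n=Pz_n$ satisfies $|v_m-v|\le\delta$ and, for a suitable sequence $\{\xi_n\}$,*
$$|v_{n+1}-v_n|\le\delta,\qquad|\xi_n-\Phi(v_n)|\le\delta,\qquad|\xi_{n+1}-\xi_n+\alpha_n\Psi(v_n)|\le\delta\alpha_n\tag{3.8}$$
*whenever $n\ge m$ and $v_m,\dots,v_n\in D$.*

*Proof.* We use the second unknown of the SEP to make the problem consistent and to hold the first unknown near $a+L\mathbb R^d$.

Choose independent $e_1,e_2\in X$ and a linear mapping $\Theta:X\to X^k$ with $\Theta e_1=a$ and $\Theta e_2\in C$. Since $L^*$ is onto, there is $u'\in X^k$ with $L^*Ju'=-\Psi_0$. Let $U=\{x:\operatorname{dist}(x,a+LD)\le2\}$. Let $M>0$ bound both $\|\Theta^*Jx\|$ and $\|\Theta^*(Ju'+Jx-T_Cx)\|$ on $U$.

Choose $\sigma\in(0,1]$ such that $v\in D$ and $\|x-a-Lv\|\le\sigma$ imply
$$|L^*Jx+\Phi_0-\Phi(v)|\le\delta,\qquad|L^*T_Cx+\Psi_0-\Psi(v)|\le\delta/2.\tag{3.9}$$
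Then choose $K>0$ so large that
$$\|Jy-Je_1\|\le3MK^{-p}\quad\Longrightarrow\quad\|\Theta y-a\|\le\sigma/2.\tag{3.10}$$

Let $A$ be a linear mapping from $X^k$ into a Euclidean space with kernel $L\mathbb R^d$. Put $B=K^{-1}A\Theta$ and $u=(u',Ke_1)$. Then
$$N=\{(Lv+\Theta y,Ky):v\in\mathbb R^d,\ y\in X\},$$
and $(\Theta e_2,Ke_2)\in\Omega$. With a left inverse $L^+$ of $L$, define $P(x,Ky)=L^+(x-\Theta y)$. The linear mapping $z=(x,Ky)\mapsto x-LPz-\Theta y$ vanishes on $N$.

Apply Lemma 3.4 with $N_0=(a+LD)\times\{Ke_1\}$. For $v\in D$, the starting points with $\|z_m-(a+Lv,Ke_1)\|<1/m$ form a nonempty open set. For such an orbit, write $z_n=(x_n,Ky_n)$ and put
$$\xi_n=L^*Jx_n+\Phi_0,\qquad\omega_n=Jy_n-Je_1+K^{-p}\Theta^*Jx_n.$$
Evaluate (3.7) on the vectors $(Lh,0)$, $h\in\mathbb R^d$, and $K^{-p}(\Theta h,Kh)$, $h\in X$. These belong to $N$, so the term $g(z_n)$ disappears, and
$$\xi_{n+1}=\xi_n-\alpha_n\big[L^*T_Cx_n+\Psi_0+r_n'\big],\tag{3.11}$$
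$$\omega_{n+1}=(1-\alpha_n)\omega_n+\alpha_n\big[K^{-p}\Theta^*(Ju'+Jx_n-T_Cx_n)+r_n''\big].\tag{3.12}$$
All the data are now fixed. By Lemma 3.4(b), for large $m$ we have $|v_m-v|\le\delta$ and, for all $n\ge m$,
$$|r_n'|\le\frac\delta2,\quad\|r_n''\|\le MK^{-p},\quad|v_{n+1}-v_n|\le\delta,\quad\|x_{n+1}-x_n\|\le1,\quad\|x_n-Lv_n-\Theta y_n\|\le\frac\sigma2.$$

We claim that, as long as $v_m,\dots,v_n\in D$,
$$\|\omega_n\|\le2MK^{-p},\qquad\|x_n-a-Lv_n\|\le\sigma.\tag{3.13}$$
At points of $N_0$, the first quantity is at most $MK^{-p}$ and the second is zero. So (3.13) holds for $n=m$ when $m$ is large. Suppose that it holds for $n$ and that $v_n\in D$. Then $x_n,x_{n+1}\in U$, and (3.12) gives $\|\omega_{n+1}\|\le2MK^{-p}$. Hence $\|Jy_{n+1}-Je_1\|\le3MK^{-p}$. By (3.10),
$$\|x_{n+1}-a-Lv_{n+1}\|\le\|x_{n+1}-Lv_{n+1}-\Theta y_{n+1}\|+\|\Theta y_{n+1}-a\|\le\sigma.$$
This proves the claim. Now (3.8) follows from (3.9), (3.11) and (3.13). □

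*Proof of Theorem 3.2.* First, we reduce to $\dim X<\infty$. Choose $x,x',y,y'$ for which the quotient in (1.3) exceeds $1+1/\lambda$. Let $Z\subseteq X^*$ be the span of their images under $J$, and let $\pi:X\to\bar X=Z^*$ be the canonical quotient mapping. The space $\bar X$ is $p$-uniformly convex and uniformly smooth, and Lemma 2.1 holds in its dual $Z$ with the same $C_q$. Denote its duality mapping by $\bar J$.

If $Jz\in Z$, then $\|\pi z\|=\|z\|$ and $\bar J\pi z=Jz$. The images of the four points therefore have the same quotient (1.3), so $\lambda>\lambda^*(\bar X)$. Moreover, $\iota=J^{-1}\bar J:\bar X\to X$ satisfies $\pi\iota=I$ and $J\iota=\bar J$. Let $\pi$ and $\iota$ act coordinatewise on products.

A SEP over $\bar X$ with data $(\bar S,\bar G,\bar u)$ gives a SEP over $X$ with data $(\pi^{-1}\bar S,\bar G\pi,\iota\bar u)$. We have $g(\iota z)=\bar g(z)$, and (2.3) gives $\Pi_{\pi^{-1}\bar S}\,\iota=\iota\,\Pi_{\bar S}$. Hence $\iota$ maps orbits to orbits with the same steps (3.1), and $\pi$ recovers the original orbit. Preimages under $\pi$ preserve polyhedral sets and affine subspaces. Thus we may assume that $2\le\dim X<\infty$.

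Second, we may take $\delta\le1$. Let $D=\{v:|v|\le R+1\}$. Choose $\eta\in(0,\delta/4]$ such that $|V(v)-V(v')|\le\delta/2$ whenever $v\in D$ and $|v-v'|\le2\eta$. Take $c$ and $(\Phi,\Psi)$ from Lemma 2.6. The mapping $L$ is injective: if $Lv=0$ with $|v|=1$, then $\Phi(v)=\Phi(0)$, which would give $1\le2\eta$.

Apply Lemma 3.5 with tolerance $c\eta$. As long as $v_m,\dots,v_n\in D$, we obtain
$$|\xi_n-v_n|\le2\eta,\qquad|\xi_{n+1}-\xi_n-c\alpha_nV(\xi_n)|\le c\alpha_n(2\eta+\delta/2),$$
which gives (3.6). If $|v|\le R$, then $v_m\in D$ and $|\xi_m-v|\le3\eta$. Finally, if $v_m,\dots,v_n\in D$ and $|\xi_n|\le R$, then $|v_{n+1}|\le R+3\eta$, so $v_{n+1}\in D$. Induction completes the proof. □

*Proof of Theorem 3.3.* By the same reduction, assume that $2\le\dim X<\infty$. Take the line $C$ of Lemma 2.5(ii) and the functions (2.6). The pair
$$\Phi=\varphi,\qquad\Psi=\psi-\tfrac12(\psi(0)+\psi(1))$$
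is admissible with $d=k=1$. Here $\Phi$ is an increasing homeomorphism of $\mathbb R$, and $\Psi(0)>0>\Psi(1)$.

For a fixed $y\in C$, the inequality $\Delta(y,\Pi_Cz)\le\Delta(y,z)$ gives $\|\Pi_Cz\|\le(1+o(1))\|z\|$ as $\|z\|\to\infty$. Hence $\pm\psi(s)\ge(1-o(1))|s|^{p-1}\|h\|^p$ as $s\to\pm\infty$. For large $R$, the function $\Psi$ is therefore negative at the left end and positive at the right end of each of the intervals $[-R,0]$ and $[1,R]$.

Let $I=[s_1,s_2]$ be either interval. Choose $0<\sigma<(s_2-s_1)/4$ such that $\Psi<-\sigma$ on $[s_1,s_1+2\sigma]$ and $\Psi>\sigma$ on $[s_2-2\sigma,s_2]$. Put $I'=[\Phi(s_1+\sigma),\Phi(s_2-\sigma)]$. Apply Lemma 3.5 with $D=[-R,R]$ and one tolerance $\delta$, small enough for both intervals. Take $m$ large and let $v$ be the midpoint of $I$.

We show that $v_n\in I$ and $\xi_n\in I'$ for all $n\ge m$. This holds for $n=m$. If it holds for $n$, then (3.8) gives $v_n\in[s_1+\sigma/2,s_2-\sigma/2]$, and so $v_{n+1}\in I$. If $v_n\le s_1+2\sigma$, then $\xi_{n+1}\ge\xi_n$. Otherwise $\xi_n$ exceeds the left end of $I'$ by a fixed positive amount, while $\xi_{n+1}-\xi_n=O(\alpha_n)$. Thus $\xi_{n+1}$ does not cross the left end of $I'$, and the right end is treated in the same way.

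So $Pz_n\le0$ eventually along one orbit, and $Pz_n\ge1$ eventually along another. Since $P$ is weakly continuous, the theorem follows. □

Theorem 3.2 also controls the orbit for all time when the vector field has an attracting cycle.

**Corollary 3.6.** *Let $\lambda>\lambda^*(X)$, and use the steps (3.1). Let $\Gamma\subset\mathbb R^d$ be nonempty, compact and connected, and let $\epsilon>0$. Then there are a SEP over $X$ with polyhedral constraints, an anchor, a starting point and a bounded linear $P':E\to\mathbb R^d$ such that the cluster set of $\{P'z_n\}$ is within Hausdorff distance $\epsilon$ of $\Gamma$. If $\operatorname{diam}\Gamma>2\epsilon$, then $\{z_n\}$ does not converge weakly.*

*Proof.* Small open neighborhoods of $\Gamma$ of the form $\{\operatorname{dist}(\cdot,\Gamma)<r\}$ are connected, so they contain a smooth loop through any finite subset of $\Gamma$. Hence there is a smooth $\gamma:\mathbb C\to\mathbb R^d$ that maps the unit circle onto a set within Hausdorff distance $\epsilon/3$ of $\Gamma$. On $\mathbb C\times\mathbb R^d$, put
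$$W(\zeta)=(i+1-|\zeta|^2)\zeta,\qquad V(\zeta,y)=\big(W(\zeta),\ D\gamma(\zeta)W(\zeta)+\gamma(\zeta)-y\big),$$
$$F(\zeta,y)=(|\zeta|^2-1)^2+|y-\gamma(\zeta)|^2.$$
Choose $\eta\in(0,1/4]$ such that $|y-\gamma(\zeta/|\zeta|)|\le\epsilon/3$ on the compact set $U=\{F\le\eta\}$. On $U$, we have $\nabla F\cdot V\le-2F$, and the derivative of $\arg\zeta$ along $V$ is $1$.

Apply Theorem 3.2 with a ball containing $U$ and with $v=(1,\gamma(1))$. Write $\xi_n=(\zeta_n,y_n)$. For $\delta\le1$ and large $m$, Taylor's formula shows that, as long as $\xi_m,\dots,\xi_n\in U$,
$$F(\xi_{n+1})\le(1-2c\alpha_n)F(\xi_n)+Mc\alpha_n(\delta+\alpha_n),\qquad\Big|\arg\frac{\zeta_{n+1}}{\zeta_n}-c\alpha_n\Big|\le Mc\alpha_n(\delta+\alpha_n),$$
where $M$ depends only on $\gamma$ and $U$. Take $\delta\le\epsilon/3$ so small that $M\delta\le\eta/2$ and the $\delta$-ball about $v$ lies in $U$. Then take $m$ so large that $M\alpha_n\le\eta/2$ and $2\alpha_n\le1$ for $n\ge m$.

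By induction, $\xi_n\in U$ for all $n\ge m$. The angular increments are positive, tend to zero and have infinite sum. So $\zeta_n/|\zeta_n|$ clusters at every point of the circle. If $P'$ consists of the last $d$ coordinates of $P$, then $|P'z_n-\gamma(\zeta_n/|\zeta_n|)|\le2\epsilon/3$, and the assertion follows. □

**Corollary 3.7.** *Let $\dim X\ge2$. The following are equivalent:*

(a) *for every $\lambda\in(0,\infty)$, all weights satisfying* (i)–(iii) *and every SEP over $X$, all sequences generated by Algorithm 1 converge weakly;*

(b) *the same holds with strong convergence;*

(c) *$X$ is a Hilbert space and $p=2$.*

*Proof.* If (c) holds, then $\lambda^*(X)=\infty$, so Theorem 3.1 gives (b), and hence (a). If (a) holds, Corollary 3.6 gives $\mu(X)=1$. The duality mapping of a subspace is obtained by restriction, so every two-dimensional subspace also has $\mu=1$. Lemma 2.4 and the parallelogram law give (c). □

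**Remark 3.8.** In case (c), the limit $\hat z$ minimizes $\|z-u\|^2+\lambda\operatorname{dist}(z,S)^2$ over $N$. By Theorem 3.1, it solves the SEP only when the projection of $u$ onto $N$ already lies in $S$. The experiment in [15] cannot reveal this, because its matrix $G$ is invertible and $N=\Omega=\{0\}$.

## 4. Examples

We compute the threshold from second derivatives. Let $\dim X\ge2$, and write $H_x$ for the derivative of $J$ at $x$, regarded as a bilinear form. If $H_x$ and $H_y$ exist and are positive definite, put
$$\kappa(x,y)=\sup_{h,e\ne0}\frac{H_y(h,h)H_x(e,e)}{H_x(h,h)H_y(e,e)}.$$

**Proposition 4.1.** *For such $x,y$ and $\kappa=\kappa(x,y)$,*
$$\lambda^*(X)\le\frac{4\sqrt\kappa}{(\sqrt\kappa-1)^2}.\tag{4.1}$$
*If $J$ is continuously differentiable with positive definite derivative on $X\setminus\{0\}$, then equality holds with $\kappa=\sup_{x,y\neq0}\kappa(x,y)$. The right side is read as $\infty$ for $\kappa=1$ and as $0$ for $\kappa=\infty$.*

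*Proof.* Shrinking the two chords in (1.3) gives
$$\mu(X)\ge\mu(x,y):=\sup_{h,e\ne0}\frac{H_x(h,e)H_y(h,e)}{H_x(h,h)H_y(e,e)}.$$
On any plane, use $H_x$ as the inner product and write $H_y(h,e)=(h,Me)$. For fixed $e$, the supremum over $h$ in this plane is
$$\frac12\Big(1+\frac{|e|\,|Me|}{(e,Me)}\Big).$$
By the sharp Kantorovich inequality [7, 8], the maximum of the last quotient is $(1+\kappa')/(2\sqrt{\kappa'})$, where $\kappa'$ is the condition number of $M$. Taking the supremum over planes gives
$$\mu(x,y)-1=\frac{(\sqrt{\kappa(x,y)}-1)^2}{4\sqrt{\kappa(x,y)}},$$
which proves (4.1).

For the converse, let $\mu_0=\sup\mu(x,y)$, and assume that it is finite. Integrate
$$H_{x'+sh}(h,e)\,H_{y'+te}(h,e)\le\mu_0\,H_{x'+sh}(h,h)\,H_{y'+te}(e,e)$$
over $(s,t)\in[0,1]^2$. This bounds the quotient in (1.3) by $\mu_0$ for chords avoiding the origin, and by continuity for all chords. □

**Example 4.2.** Let $X$ be a Hilbert space and $p>2$. Then
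$$H_x(h,h)=\|x\|^{p-2}\|h\|^2+(p-2)\|x\|^{p-4}(x,h)^2.$$
Hence $\kappa=(p-1)^2$, attained for $x\perp y$, and
$$\lambda^*(X)=\frac{4(p-1)}{(p-2)^2}.$$
The weights (1.2) have $\lambda=1/2$. They give strong convergence for every SEP over $X$ when $2\le p<6+2\sqrt6$. When $p>6+2\sqrt6$, Theorems 3.2 and 3.3 apply.

**Example 4.3.** Let $X$ be an $L_r$ space of dimension at least two, with $1<r<\infty$, $r\ne2$ and $p\ge\max\{2,r\}$. It contains $\ell_r^2$ isometrically, so $\lambda^*(X)\le\lambda^*(\ell_r^2)$. In $\ell_r^2$, the form $H_y$ is positive definite at $y=(1,s)$, $s>0$. As $s\downarrow0$,
$$H_y(e_1,e_1)\to p-1,\qquad H_y(e_2,e_2)\sim(r-1)s^{r-2}.$$
Thus $\kappa((1,1),y)\to\infty$, and (4.1) gives $\lambda^*(X)=0$. Theorems 3.2 and 3.3 therefore apply for every $\lambda>0$, and in particular to the weights (1.2).

If $X=\ell_p$ or $L_p[0,1]$ with $p>2$, then $X^k$ is isometric to $X$. In these spaces, all the behavior in Theorem 3.2 and Corollary 3.6 occurs for consistent polyhedral problems with $E_1=E_2=X$.
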